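\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\softmax}{softmax}

\title{Can a Network Forget Its Hidden Classes?\\ On Recovering Convex Classes from Randomly Merged Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Steinhardt and Hu observed that a network trained on arbitrarily merged classes can undergo Neural Collapse and still reveal the original classes. They attributed this to structure in the input distribution. We prove that such recovery needs no clusters in the inputs. Let the inputs be a single Gaussian, divided into any $K$ convex classes, for example by any linear classifier, and merge the classes once, at random, into $C$ coarse labels. Then every log-concave representation with coarse error $\eps$ determines the hidden class with expected error $O(\sqrt\eps\log K+\log^2K/C)$, in any dimension and however it was trained. Such representations include a single hidden layer with any monotone activation, read at any precision. For classes of comparable size, it follows that $O(\log^2K)$ coarse labels identify the hidden classes up to any fixed error. We show that $\Omega(\log K)$ labels are necessary for general convex classes. Finally, suppose most class means have an inverse-polylogarithmic margin. Then query access to any classifier with $\eps+1/C\le1/\mathrm{polylog}(K)$, even one whose last layer is exactly collapsed, yields the hidden classes in polynomial time without any fine labels.
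\end{abstract}

\section{Introduction}

Supervised pretraining is useful because a network often learns distinctions that its labels never asked for. Neural Collapse \citep{papyan} appears to work against this. Late in training, the last-layer features of all examples with the same label approach one point, and such a point says nothing about the subclasses behind the label.

\citet{yang} tested this tension directly. They merged the ten CIFAR-10 classes into five, trained a ResNet until collapse, and clustered what remained of the features. A linear probe fitted to the clusters reached $93\%$ accuracy on the ten-class task. Two of their other findings are equally striking. On CIFAR-100, the hidden classes separated much better under random merges than under the official semantic ones. With VGG, the last layer did not separate them at all.

Their explanation is that the inputs already have a cluster structure, and their theorem concerns four well-separated Gaussians. In that model, however, the classes can be found with no labels. The model does not say what coarse labels contribute when clustering the inputs fails, as it does for raw images. This leads to the question we study:
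\begin{center}
\emph{If the input distribution reveals \textbf{nothing} about the hidden classes,\\ can a model learn \textbf{randomly merged labels} without learning those classes?}
\end{center}

\paragraph{Approach and findings.}
We take the inputs to be one Gaussian, so that unlabeled data is useless. The hidden classes form an arbitrary partition into $K$ convex sets, which covers every linear classifier. The classes are merged once into $C$ labels, and the learner never sees a fine label.

First, a broad family of representations cannot discard the hidden classes. Call a representation \emph{log-concave} if the law of the input given the representation is log-concave. One ReLU layer is an example, even after noise is added to its pre-activations or its outputs are rounded. Theorem~\ref{thm:main} shows that, simultaneously for all such representations,
\[
\text{fine error}\ \lesssim\ \log K\cdot\sqrt{\text{coarse error}}\ +\ \frac{\log^2K}{C},
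\]
where the last term is an expectation over the merge. No separation, genericity or balance of the classes is assumed, and the dimension does not appear. For classes of comparable size, a softmax layer with $K$ units that fits the coarse labels must then collapse onto the $K$ \emph{hidden} classes (Corollary~\ref{cor:softmax}).

Second, very few labels are needed. For convex classes of comparable size, $C=O(\log^2K)$ suffices for recovery up to any fixed error (Corollary~\ref{cor:erm}), and $C=\Omega(\log K)$ is necessary (Theorem~\ref{thm:lower}). Each label therefore needs $\Theta(\log\log K)$ bits, whereas naming a class takes $\log_2K$ bits. The reason is that only merges of ``similar'' classes lose information, and an average class has only $O(\log^2K)$ similar classes. A random merge mostly avoids these pairs, while a semantic merge may consist of them.

\paragraph{Arbitrary networks.}
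The last layer of a deep network need not be log-concave, and it may contain nothing but the coarse label. Theorem~\ref{thm:black} covers this case, under the extra assumption that most class means are not too close to their class boundary. It recovers the hidden classes in polynomial time from the predicted labels of any sufficiently accurate coarse classifier.

\paragraph{Takeaway.}
For convex classes, fine-grained structure can come from the randomly merged labels themselves. Our results concern the input distribution rather than the training set, and they are informative when $K$ is large. They assume that the coarse task has been learned, and they do not analyze the optimizer.

\section{Related Work}

Neural Collapse was identified by \citet{papyan}, and was first explained in models where the features are free variables \citep{mixon,zhu}. Later work brought in the data. \citet{min} proved collapse under gradient flow for orthogonally separable inputs, and \citet{zhao} found that semantic geometry is transient in synthetic next-token tasks. \citet{li} showed that, on well-separated clusters, gradient descent averages the clusters that share a label. \citet{hong} gave a hierarchical model in which coarse training fails to learn fine features. These results follow a particular algorithm on a particular data model. Our bounds hold for every convex partition and every training procedure.

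\citet{sohoni} and \citet{grcic} gave practical methods for discovering subclasses from coarse supervision. Guarantees for finding classes without their labels, such as those of \citet{wei} and \citet{haochen}, assume that classes are well connected internally and nearly disconnected from each other. We use the first property, which convexity supplies. We do not need the second, because after a random merge most of the boundary of a class is visible in the labels.

Among formal models of coarse supervision, the closest is that of \citet{fotakis}. There a new merge is drawn for every example, and the merges must jointly preserve the distribution of the fine label. A single fixed merge violates that condition, and \citet{zhang} noted that it leaves the fine labels undetermined without further structure. \citet{fotakis} and \citet{kalavasis} also study convex partitions of Gaussian space, but there the cells are observed and the mean is unknown. We know of no earlier recovery guarantee for arbitrary convex classes from one fixed merge.

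Our tools come from convex geometry and sampling. The growth rate in Lemma~\ref{lem:halo} is a recentered form of the convex influence of \citet{de}. Lemma~\ref{lem:iso} is a many-class relative of the dilation inequalities of \citet{ls}, \citet{nsv} and \citet{fradelizi}, and it uses the same localization method. The walk in Section~\ref{sec:black} is the proximal sampler \citep{lee,chen,kook}, run with an inexact membership test. Our lower bound is a planted matching problem, in the spirit of \citet{ding}.

\section{Preliminaries and Setup}

\subsection{Preliminaries of Neural Collapse}

Let $h(x)$ be a feature vector and $y$ a label. The first collapse property, NC1, says that the within-class variance $\E\|h-\E[h\mid y]\|^2$ is negligible compared with the total variance. The second, NC2, says that the class means form a regular simplex. Both hold exactly when $h$ is the one-hot vector $e_y$.

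\subsection{Problem Setup}\label{sec:setup}

\paragraph{Data generation.}
The input $x\in\R^d$ has law $\mu$ with density $e^{-V}$, where $V$ is twice continuously differentiable and $I\preceq\nabla^2V\preceq\kappa I$ in some affine coordinates. Every nondegenerate Gaussian has $\kappa=1$. We write $\gamma=\mathcal N(0,I)$.

The hidden classes $A_1,\dots,A_K$, with $K\ge2$, are disjoint nonempty open convex sets that cover $\R^d$ up to a null set. The \emph{fine label} is $z(x)=a$ for $x\in A_a$. Let $p_a=\mu(A_a)$ and $m_a=\E[x\mid z=a]$. The main example is a linear classifier $z(x)=\arg\max_a(\langle w_a,x\rangle+b_a)$. The classes are \emph{$\beta$-balanced} if $\max_ap_a\le\beta\min_ap_a$.

\paragraph{Coarse labels.}
A \emph{merge} is a map $\pi:[K]\to[C]$ with $C\le K$, and the \emph{coarse label} is $y=\pi(z)$. A \emph{random merge} is drawn once, independently of the inputs, and satisfies
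\[
\P\{\pi(a)=\pi(b)\}\le1/C\qquad\text{for all }a\ne b.
\]
This holds when the values $\pi(a)$ are independent and uniform. It also holds for the protocol of \citet{yang}, which shuffles the class indices and reduces them modulo $C$.

\paragraph{Errors.}
A \emph{representation} is a random variable $h$ computed from $x$ and independent noise. Its fine error is $\err(z\mid h)=\inf_g\P\{g(h)\ne z\}$, and its coarse error $\err(y\mid h)$ is defined likewise. Hidden classes can be recovered only up to renaming, so for $\hat z:\R^d\to\mathbb N$ we set
\[
\dist(\hat z,z)=\inf\big\{\P\{\hat z(x)\ne\iota(z(x))\}:\ \iota:[K]\to\mathbb N\text{ injective}\big\}.
\]

\paragraph{Log-concave representations.}
We call $h$ \emph{log-concave} if the conditional law of $x$ given $h$ is almost surely log-concave, possibly on an affine subspace.

\begin{proposition}\label{prop:examples}
The following representations are log-concave.
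\begin{enumerate}
\item A layer $\phi(Wx+b+\zeta)$ of any width, where $\phi$ is nondecreasing and acts on each coordinate, and $\zeta$ is zero or independent log-concave noise.
\item A finite random index $j$ for which each function $x\mapsto\P\{j=i\mid x\}$ is log-concave. Examples are a unit drawn from $\softmax(Wx+b)$ and the cell of a convex partition.
\item Any injective measurable function of a log-concave representation.
\end{enumerate}
\end{proposition}

The first item includes ReLU and the activation analyzed by \citet{yang}. It also includes either of them followed by rounding to a grid.

\section{Fine-Grained Structure without Input Clusters}\label{sec:main}

Throughout, let
\[
D=3e\ln K\,\big(1+2\sqrt\kappa\ln K\big)=O(\sqrt\kappa\log^2K).
\]

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, there are numbers $s(a,b)\ge0$, depending only on $\mu$ and the classes, with $\sum_{a\ne b}s(a,b)\le14D$ and the following property. For every merge $\pi$ and every log-concave representation $h$ with $\err(y\mid h)\le\eps$,
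\begin{equation}\label{eq:main}
\err(z\mid h)\le\Delta_\pi(\eps):=18\sqrt{D(\eps+K^{-2})}+S(\pi),
\qquad S(\pi)=\sum_{a\ne b:\ \pi(a)=\pi(b)}s(a,b).
\end{equation}
For a random merge, $\E S(\pi)\le14D/C$.
\end{theorem}

The representation may be chosen after the merge, as it is in training. For example, with Gaussian inputs, $C=\lceil\ln^3K\rceil$ and $\eps=\ln^{-4}K$, the expected fine error is $O(1/\ln K)$. For a one-hidden-layer network, the theorem says that rounding the features cannot remove the hidden classes while keeping the coarse labels this accurate.

The proof is in Appendix~\ref{app:main}. We enlarge each class about its mean and call the result its \emph{halo}. An integration by parts shows that a typical class can be enlarged by a factor $1+1/O(\log K)$ while the total mass of the halos stays bounded. A random merge gives only a $1/C$ fraction of the added mass the same label as the class it surrounds. A log-concave law that is spread over several classes must put mass in the added regions, and there it incurs coarse error.

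\subsection{Collapse onto the Hidden Classes}

Consider a network with hidden layer $h(x)=\softmax(Wx+b)\in\R^N$ and output $Rh(x)$, where each column of $R$ is a probability vector on $[C]$.

\begin{corollary}\label{cor:softmax}
Suppose this network has population cross-entropy at most $\eps$ on the coarse labels. Then some linear probe on $h$ predicts $z$ with error at most $2\Delta_\pi(\eps)$. If $N=K$ and the classes are $\beta$-balanced, there is a permutation $\iota$ with
\[
\E\|h(x)-e_{\iota(z(x))}\|_1\le2(1+\beta)\Delta_\pi(\eps).
\]
\end{corollary}

When the right side is small, the features are close in mean square to a configuration that satisfies NC1 and NC2 for the $K$ labels that were never shown. If $z$ is a linear classifier, scaling up its weights gives a network with $N=K$ and arbitrarily small loss, so the hypothesis can be met.

\subsection{Learning $K$ Classes from $O(\log^2K)$ Coarse Labels}

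\begin{corollary}\label{cor:erm}
Let the classes be $\beta$-balanced, fix a merge $\pi$, and draw $n$ independent samples $(x_i,y_i)$. With probability at least $1-\delta$, every convex partition $\hat z$ into at most $K$ classes that fits the samples under some merge satisfies
\[
\dist(\hat z,z)\le(1+\beta)\Delta_\pi(\eps_n),\qquad
\eps_n=O\Big(\frac{P\ln(nK)+\ln(1/\delta)}n\Big).
\]
Here $P=K^2(d+1)$ in general, and $P=K(d+1)$ if only linear classifiers $\hat z$ are considered.
\end{corollary}

For constant $\beta$ and $\kappa$, a linear classifier is thus learned to expected error $\alpha+O(\log^2K/C)$ from $\tilde O(Kd/\alpha^2)$ coarse samples. This is nearly linear in the number of parameters, as it is with full supervision. The corollary makes no claim about the time needed to find a fit.

\subsection{Beyond Convex Classes}

Convexity is what frees Theorem~\ref{thm:main} from any quantitative assumption on the classes. If such assumptions are made directly, the same mechanism works for arbitrary data.

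\begin{proposition}\label{prop:general}
Let $x$ have any law on $\R^d$, let $z:\R^d\to[K]$ be measurable, and let $r>0$. Let $N_r$ be the expected number of other classes at distance less than $r$ from $x$. There is a function $S_r(\pi)$, with $\E S_r(\pi)\le N_r/C$ for a random merge, such that
\[
\err(z\mid h)\le(2+4\psi)\big(\err(y\mid h)+S_r(\pi)\big)
\]
for every $h$ whose conditional laws $\nu$ satisfy $\nu(U)\nu(U')\le\psi\,(1-\nu(U\cup U'))$ for all Borel sets $U,U'$ at distance at least $r$.
\end{proposition}

\section{How Random and How Numerous Must the Coarse Labels Be?}\label{sec:lower}

The numbers $s(a,b)$ act as a measure of semantic similarity: they bound the price of merging $a$ with $b$. A class has mass $1/K$ on average, and at most $14DK/\delta$ ordered pairs have $s(a,b)\ge\delta/K$. So an average class has only $O(D/\delta)$ costly partners. The next theorem shows that costly pairs exist, and that too few labels cannot avoid them.

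\begin{theorem}\label{thm:lower}
Let $x\sim\gamma$, and let a learner output $\hat z$ after seeing the entire function $y$.
\begin{enumerate}
\item Let $K=2^{k-1}$ and $C\le(\log_2K)/400$. There is a distribution over partitions of $\R^k$ into $K$ convex classes of equal mass such that, under the independent uniform merge, every learner has $\dist(\hat z,z)\ge1/8$ with probability at least $1/2$.
\item Let $K$ be even. There is a distribution over $2$-balanced linear classifiers on $\R$ such that, under the independent uniform merge, every learner has $\E\dist(\hat z,z)\ge1/(6C)$. Under a certain fixed merge with $C=K/2$, every learner has $\E\dist(\hat z,z)\ge1/6$.
\end{enumerate}
\end{theorem}

By the first part and Corollary~\ref{cor:erm}, the number of random labels needed for balanced convex classes lies between orders $\log K$ and $\log^2K$. By the second part, the rate $1/C$ is optimal up to the logarithmic factor. It also shows that merging neighbors in pairs can be worse than merging at random into polylogarithmically many groups. This agrees with the contrast between official and random super-classes found by \citet{yang}. The proof is in Appendix~\ref{app:lower}.

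\section{Recovering the Hidden Classes from a Collapsed Network}\label{sec:black}

We now allow any measurable classifier $f:\R^d\to[C]$ and use only its predicted labels. In this section $x\sim\gamma$. A class is \emph{$\tau$-thick} if it contains the open ball of radius $\tau$ about its mean. This is a mild condition for linear classifiers.

\begin{lemma}\label{lem:thick}
Let $z$ be a linear classifier with arbitrary biases and with unit weight vectors at pairwise distance at least $\theta$. For $\delta\in(0,1]$, every class of mass at least $\delta/K$ is $\tau$-thick with $\tau=\theta/\big(10\sqrt{2\ln(K/\delta)}\big)$.
\end{lemma}

\paragraph{Algorithm.}
Fix a noise level $\sigma$, let $\rho=\sqrt{1-\sigma^2}$, and write $Q_u=\mathcal N(\rho u,\sigma^2I)$. One \emph{step} from $x$ draws $u\sim Q_x$ and then draws up to $C^2$ independent proposals from $Q_u$. It moves to the first proposal $x'$ with $f(x')=f(x)$, and stays at $x$ if there is none.
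\begin{enumerate}
\item To compute the feature $\Phi(x)$, run many independent walks of $T$ steps from $x$. Subtract $\rho^{2T}x$ from each endpoint and return a robust estimate of the mean. The same random seed is used for every $x$.
\item Draw pivots $x_1,\dots,x_n\sim\gamma$. Let $\hat z(x)$ be the first index $i$ with $\|\Phi(x)-\Phi(x_i)\|\le\tau/2$, or $n+1$ if there is none.
\end{enumerate}

\begin{theorem}\label{thm:black}
There is a universal constant $c_0>0$ with the following property. Let $x\sim\gamma$ and $\delta,\tau\in(0,1]$, and suppose the convex classes that are not $\tau$-thick have total mass at most $\delta$. Let $\pi$ be a random merge, and let $f$ be any classifier, possibly depending on $\pi$, with $\P\{f(x)\ne y\}\le\eps$. If
\begin{equation}\label{eq:cond}
\eps+\frac1C\le\frac{c_0\,\delta^3\tau^4}{\ln^4K},
\end{equation}
then, with parameters depending only on $d,K,C,\delta,\tau$, the algorithm evaluates $\Phi$ and $\hat z$ using $\mathrm{poly}(d,K)$ time and queries to $f$, and
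\[
\P\{\|\Phi(x)-m_{z(x)}\|>\tau/4\}\le5\delta,\qquad \E\dist(\hat z,z)\le11\delta.
\]
Probabilities and expectations include the randomness of $\pi$, $f$ and the algorithm.
\end{theorem}

For the classifiers of Lemma~\ref{lem:thick} with constant $\theta$ and $\delta$, condition \eqref{eq:cond} reads $\eps+1/C\le c/\ln^6K$. The errors of $f$ may be placed adversarially. Any efficient learner for the coarse task at this accuracy therefore gives an efficient learner for the fine task. The theorem also applies to data $G(x)$ produced by a generator $G$ whose classes are convex in the latent variable $x$: one queries $f\circ G$ and recovers the classes in latent space.

The proof is in Appendix~\ref{app:black}. A walk confined to a hidden class mixes quickly because the class is convex. The actual walk is confined only to a predicted super-class, but it rarely meets a second hidden class with the same label before it has mixed.

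\section{Discussion}

We have shown that randomly merged labels determine convex hidden classes even when the inputs have no clusters. This separates two explanations of the experiments of \citet{yang}: structure that is present in the inputs, and structure that the merge leaves in the labels. It also changes what a negative experiment means. Under the conditions of Theorem~\ref{thm:black}, a last layer may show no fine structure while the predictions of the network still determine the hidden classes.

Several gaps remain. Our constants give nothing for $K=10$, so we do not explain the figure of $93\%$ numerically. We do not determine where between $\log K$ and $\log^2K$ the threshold lies, and the efficient algorithm needs thickness although Theorem~\ref{thm:main} does not. We also do not prove that training a deep network leaves the hidden classes in its last layer. Proposition~\ref{prop:general} suggests one approach: show that the inputs mapped near a given feature vector form a well-connected set.

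\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The statement is affine invariant, so we assume $I\preceq\nabla^2V\preceq\kappa I$. We write $\nu(g)=\int g\,d\nu$ and set
\[
M=3e\ln K,\qquad L=1+2\sqrt\kappa\ln K,\qquad\text{so that } D=ML.
\]

\subsection{Lemmas Used}

\begin{lemma}[\citealp{prekopa,borell}]\label{lem:prekopa}
Marginals of log-concave functions are log-concave. Log-concavity of probability measures is preserved by products, affine images, conditioning on a convex set of positive measure, and (almost surely) conditioning on the value of an affine map.
\end{lemma}

\begin{lemma}[\citealp{bl}]\label{lem:bl}
Let $\nu$ have density $e^{-U}$, where $U(x)-\alpha\|x\|^2/2$ is convex for some $\alpha>0$ and may take the value $+\infty$. Then $\Var_\nu g\le\alpha^{-1}\nu(\|\nabla g\|^2)$ for smooth $g$. In particular, the covariance of $\nu$ is at most $\alpha^{-1}I$.
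\end{lemma}

\begin{lemma}[Localization, \citealp{fg}]\label{lem:loc}
Let $g_1,g_2$ be bounded upper semicontinuous functions on a compact convex set. Consider the log-concave probability measures $\nu$ on this set with $\nu(g_1)\ge0$. If there is one, then $\nu(g_2)$ is maximized among them by a point mass or by a measure with log-affine density on a segment.
\end{lemma}

\begin{lemma}\label{lem:split}
Let $(t_a)_{a\in G}$ be finitely many nonnegative numbers with sum $t\le1$ and maximum $t^*$, where $t^*=0$ if $G$ is empty. Suppose $(\sum_{G_1}t_a)(\sum_{G_2}t_a)\le\omega$ for every partition $G=G_1\sqcup G_2$. Then $1-t^*\le2(1-t)+4\omega$.
\end{lemma}
\begin{proof}
Averaging over a uniformly random partition gives $4\omega\ge t^2-\sum_at_a^2\ge t(t-t^*)$. Hence
\[
1-t^*=(1-t)+t(t-t^*)+(1-t)(t-t^*)\le2(1-t)+4\omega.\qedhere
\]
\end{proof}

\subsection{Halos and Cores}

For $a\ne b$, choose an affine function $\ell_{ab}$ that is positive on $A_a$ and negative on $A_b$. Since $m_a\in A_a$, we may normalize it so that $\ell_{ab}(m_a)=1$. The open convex set $\{x:\ell_{ab}(x)>0\text{ for all }b\ne a\}$ contains $A_a$ and meets no other class. It therefore differs from $A_a$ by a null set, and so equals $A_a$. For $t>-1$ define
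\[
A_a(t)=m_a+(1+t)(A_a-m_a)=\{x:\ell_{ab}(x)>-t\text{ for all }b\ne a\}.
\]

\begin{lemma}\label{lem:halo}
There are numbers $L_a\ge1$ with $\sum_ap_aL_a\le L$ such that the open sets $H_a=A_a(1/L_a)$ satisfy $\mu(H_a)\le e\,p_a$. Moreover, $\|m_a-\E x\|^2\le2\ln(1/p_a)$.
\end{lemma}
\begin{proof}
The set $\{(x,t):x\in A_a(t)\}$ is convex. By Lemma~\ref{lem:prekopa}, the nondecreasing function $t\mapsto\ln\mu(A_a(t))$ is concave. We have
\[
\mu(A_a(t))=(1+t)^d\int_{A_a}e^{-V(x+t(x-m_a))}\,dx .
\]
Since $V$ grows quadratically and $\nabla V$ at most linearly, we may differentiate under the integral. The derivative of the logarithm at $t=0$ is
\[
I_a=d-\E[\langle x-m_a,\nabla V(x)\rangle\mid z=a]\ge0.
\]
Concavity gives $\mu(A_a(t))\le p_ae^{tI_a}$. So $L_a=1+I_a$ gives $\mu(H_a)\le e\,p_a$.

Let $m=\E x$. Integration by parts gives $\E\langle x-m,\nabla V\rangle=d$, so the dimension cancels in the average:
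\begin{equation}\label{eq:sum}
\sum_ap_aI_a=\sum_ap_a\big\langle m_a-m,\ \E[\nabla V\mid z=a]\big\rangle.
\end{equation}
Suppose a random vector $Y$ satisfies $\E e^{\langle v,Y\rangle}\le e^{\alpha\|v\|^2/2}$ for all $v$. Jensen's inequality gives $\langle v,\E[Y\mid z=a]\rangle\le\alpha\|v\|^2/2+\ln(1/p_a)$. Optimizing over $v$ gives
\[
\|\E[Y\mid z=a]\|^2\le2\alpha\ln(1/p_a).
\]
This applies to $Y=x-m$ with $\alpha=1$, because the Hessian of $\ln\E e^{\langle v,Y\rangle}$ is the covariance of an exponential tilt of $\mu$, which is at most $I$ by Lemma~\ref{lem:bl}. It applies to $Y=\nabla V(x)$ with $\alpha=\kappa$, because
\[
1=\int e^{-V(x-v)}dx\ge\E e^{\langle v,\nabla V(x)\rangle-\kappa\|v\|^2/2}.
\]
Thus \eqref{eq:sum} is at most $2\sqrt\kappa\sum_ap_a\ln(1/p_a)\le2\sqrt\kappa\ln K$.
\end{proof}

We call $H_a$ the halo of class $a$, and we put $\lambda_a=1/(ML_a)\le1$.

\begin{lemma}\label{lem:core}
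There are closed convex sets $B_a\subset A_a$ with $\mu(B_a)\ge(1-K^{-2})p_a$ such that $x+\lambda(x-x')\in H_a$ for all $x,x'\in B_a$ and $0\le\lambda\le\lambda_a$.
\end{lemma}
\begin{proof}
Given $z=a$, the variable $\ell_{ab}(x)$ is positive and log-concave, with mean $1$. Its survival function is log-concave, equals $1$ at $0$, and is at most $1/e$ at $e$ by Markov's inequality. Since $M\ge e$, its value at $M$ is at most $e^{-M/e}=K^{-3}$. There are only $K-1$ indices $b$. So for small enough $\eta>0$, the set
\[
B_a=\{x:\eta\le\ell_{ab}(x)\le M\text{ for all }b\ne a\}
\]
has the required mass. For $x,x'\in B_a$,
\[
\ell_{ab}(x+\lambda(x-x'))=(1+\lambda)\ell_{ab}(x)-\lambda\ell_{ab}(x')>-\lambda M\ge-1/L_a.\qedhere
\]
\end{proof}

We call $B_a$ the core of class $a$. Define the similarity by
\[
s(a,b)=8ML_a\,\mu(H_a\cap A_b).
\]
Lemma~\ref{lem:halo} gives $\sum_{a\ne b}s(a,b)\le8M(e-1)\sum_ap_aL_a\le14D$. The bound on $\E S(\pi)$ follows by linearity of expectation.

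\subsection{An Isoperimetric Inequality for Merged Classes}

Fix a merge $\pi$ and a number $\Lambda>0$. Define
\[
\omega_a=\frac2{\lambda_a}\sum_{b\ne a:\ \pi(b)=\pi(a)}\one_{H_a\cap A_b},\qquad \omega=\sum_a\omega_a,
\]
so that $4\mu(\omega)=S(\pi)$. For $G\subset[K]$ write $B_G=\bigcup_{a\in G}B_a$. For a coarse label $c$, let
\[
E_c=\R^d\setminus B_{\pi^{-1}(c)},\qquad G_c=\{a:\pi(a)=c,\ L_a\le\Lambda\}.
\]

\begin{lemma}\label{lem:iso}
For every log-concave probability measure $\nu$ and every partition $G_c=G'\sqcup G''$,
\[
\nu(B_{G'})\,\nu(B_{G''})\le\nu(\Psi),\qquad\text{where }\Psi=\omega+8M\Lambda\one_{E_c}.
\]
\end{lemma}
\begin{proof}
\emph{Reduction to a segment.} By conditioning on large balls and passing to the limit, we may assume that $\nu$ has compact support. The cores are closed and $\Psi$ is a nonnegative combination of indicators of open sets. So Lemma~\ref{lem:loc} applies to
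\[
g_1=\one_{B_{G'}}-\nu(B_{G'}),\qquad g_2=\nu(B_{G'})\one_{B_{G''}}-\Psi .
\]
The maximizer $\nu'$ has $\nu'(B_{G'})\ge\nu(B_{G'})$, and hence
\[
\nu(g_2)\le\nu'(g_2)\le\nu'(B_{G'})\nu'(B_{G''})-\nu'(\Psi).
\]
It therefore suffices to prove the lemma for $\nu'$. For a point mass the left side of the claim is zero. So we assume that $\nu$ lives on a segment, which we identify with $[0,1]$ in the direction that makes its density nondecreasing.

\emph{The segment.} Consider the classes $a\in G_c$ whose cores meet the segment. The intersections $J_a=[l_a,r_a]$ are disjoint closed intervals. Let
\[
R_a=\big(r_a,\ r_a+\lambda_a(r_a-l_a)\big].
\]
By Lemma~\ref{lem:core}, $R_a\subset H_a$. Let $a^*$ be the leftmost class with $R_a\not\subset[0,1]$, if there is one. Every $J_b$ to the right of $J_{a^*}$ lies in $R_{a^*}\cap A_b$, where $\omega_{a^*}\ge1$. These intervals have total mass at most $\nu(\omega_{a^*})$.

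Now let $a$ be to the left of $a^*$, or arbitrary if $a^*$ does not exist. Then $R_a\subset[0,1]$, and monotonicity gives $\nu(R_a)\ge\lambda_a\nu(J_a)$. A point of $R_a$ is not in $B_a$. So it lies either in $E_c$ or in another core with label $c$, and in the latter case $\omega_a=2/\lambda_a$ there. There are two cases.
\begin{itemize}
\item If $\nu(R_a\setminus E_c)\ge\nu(R_a)/2$, then $\nu(J_a)\le\nu(R_a)/\lambda_a\le\nu(\omega_a)$.
\item Otherwise the interval $J_a\cup R_a$ satisfies
\[
\nu(J_a\cup R_a)\le\frac2{\lambda_a}\nu(R_a)\le4M\Lambda\,\nu\big(E_c\cap(J_a\cup R_a)\big).
\]
\end{itemize}
Among the intervals of the second case, take a minimal subfamily with the same union. It covers each point at most twice, so the union has mass at most $8M\Lambda\nu(E_c)$. Altogether,
\[
\sum_{a\in G_c,\ a\ne a^*}\nu(B_a)\le\nu(\Psi).
\]
One of $G'$ and $G''$ does not contain $a^*$. Its factor is at most $\nu(\Psi)$, and the other factor is at most $1$.
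\end{proof}

\subsection{Bounding the Fine Error}

Let $\nu_h$ be the law of $x$ given $h$, and let $c=c(h)$ be a most likely coarse label under $\nu_h$. We have
\[
1-\nu_h(B_{G_c})\le\nu_h(E_c)+\sum_{a:L_a>\Lambda}\nu_h(A_a).
\]
Lemmas~\ref{lem:iso} and~\ref{lem:split}, with $t_a=\nu_h(B_a)$ for $a\in G_c$, give
\[
1-\max_a\nu_h(A_a)\le(2+32M\Lambda)\,\nu_h(E_c)+2\sum_{a:L_a>\Lambda}\nu_h(A_a)+4\nu_h(\omega).
\]
We take expectations over $h$. A point of $E_c$ has a coarse label other than $c$ or lies in no core. So $\E\,\nu_h(E_{c(h)})\le\eps':=\eps+K^{-2}$. Markov's inequality gives $\sum_{a:L_a>\Lambda}p_a\le L/\Lambda$. Therefore
\[
\err(z\mid h)\le2\eps'+32M\Lambda\eps'+\frac{2L}\Lambda+S(\pi).
\]
With $\Lambda=\sqrt{L/(16M\eps')}$, the two middle terms sum to $16\sqrt{D\eps'}$. Since $\eps'\le2\le D$ (we may assume $\eps\le1$), the first term is at most $2\sqrt{D\eps'}$. This proves \eqref{eq:main}. \qed

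\section{Proofs of the Consequences}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For the first item, the pair $(x,\zeta)$ is log-concave and $v=Wx+b+\zeta$ is an affine function of it. The level sets of $\phi$ are intervals, and only countably many have positive length. Thus each output coordinate either reveals $v_i$ or confines it to one of these countably many intervals. Conditioning on the output amounts to conditioning on a convex set and then on the remaining coordinates of $v$. Lemma~\ref{lem:prekopa} applies.

For the second item, the conditional density is proportional to $e^{-V(x)}\P\{j=i\mid x\}$. Coordinates of a softmax are log-concave because log-sum-exp is convex. For the third item, an injective map does not change the conditional laws.
\end{proof}

\begin{lemma}\label{lem:match}
Let the classes be $\beta$-balanced, and let $j\in[K]$ satisfy $\err(z\mid j)\le\Delta$. Then $\P\{j\ne\iota(z)\}\le(1+\beta)\Delta$ for some permutation $\iota$.
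\end{lemma}
\begin{proof}
Let $g:[K]\to[K]$ have error at most $\Delta$. At most $\Delta/\min_ap_a$ classes have no preimage under $g$. By counting, at most as many have several preimages, and their total mass is at most $\beta\Delta$. Send each class with exactly one preimage to that preimage, and extend this to a permutation $\iota$. If $j\ne\iota(z)$, then $g(j)\ne z$ or $z$ has several preimages.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:softmax}]
Draw a unit $j$ from the distribution $h(x)$. Guessing $y$ by sampling from column $j$ of $R$ has error $\E[1-(Rh)_y]\le\E[-\ln(Rh)_y]\le\eps$. So $\err(y\mid j)\le\eps$. By Proposition~\ref{prop:examples} and Theorem~\ref{thm:main}, some $g:[N]\to[K]$ has $\P\{g(j)\ne z\}\le\Delta_\pi(\eps)$.

Give class $a$ the linear score $\sum_{i:g(i)=a}h_i(x)$. This probe can err only if the true class has score at most $1/2$. By Markov's inequality, that has probability at most $2\Delta_\pi(\eps)$. For the last claim, use Lemma~\ref{lem:match} and the identity $\E\|h-e_{\iota(z)}\|_1=2\P\{j\ne\iota(z)\}$.
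\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
As in Appendix~\ref{app:main}, the cell containing a point is determined by the signs of at most $K^2$ affine functions. Their values at the point are linear in $P$ real parameters. On $2n$ points there are at most $(4nK^2+1)^P$ sign patterns, and there are at most $C^K\le K^P$ merges. So the growth function $\Gamma$ of the error sets of merged partitions satisfies $\ln\Gamma(2n)=O(P\ln(nK))$.

With probability at least $1-\delta$, every hypothesis consistent with the sample has error $O((\ln\Gamma(2n)+\ln(1/\delta))/n)$ \citep{blumer}. Thus $\err(y\mid\hat z)\le\eps_n$. The representation $\hat z$ is log-concave, so Theorem~\ref{thm:main} and Lemma~\ref{lem:match} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $X_\pi$ be the set of points at distance less than $r$ from another class with the same coarse label, and put $S_r(\pi)=\P\{x\in X_\pi\}$. A union bound gives $\E S_r(\pi)\le N_r/C$.

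Let $c$ be a most likely coarse label under $\nu_h$. The sets $z^{-1}(a)\setminus X_\pi$ with $\pi(a)=c$ are at pairwise distance at least $r$. Let $t$ be their total $\nu_h$-mass. Lemma~\ref{lem:split} with $\omega=\psi(1-t)$ bounds the conditional fine error by $(2+4\psi)(1-t)$. Finally, $\E(1-t)\le\err(y\mid h)+S_r(\pi)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By conditioning on its internal randomness, we may assume that the learner is deterministic.

\paragraph{Part 1.}
Identify the $2K$ orthants of $\R^k$ with the vertices of the hypercube graph, and choose a uniformly random perfect matching. Two matched orthants, together with their common open face, form an open convex class of mass $1/K$. The graph is $k$-regular and bipartite with $K$ vertices on each side. By the van der Waerden bound \citep{egorychev,falikman}, it has at least $k^KK!/K^K\ge(k/e)^K$ perfect matchings.

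The learner sees one of $C^{2K}$ colorings of the vertices. Each pair of a matching and a coloring has probability at most $(e/k)^KC^{-K}$. The expected number of monochromatic edges is at most $K+kK/C\le2kK/C$. Call a coloring \emph{typical} if it has at most $8kK/C$ monochromatic edges. The coloring is typical with probability at least $3/4$.

Fix a typical coloring, and hence the output $\hat z$. We count the matchings that are consistent with the coloring and have $\dist(\hat z,z)<1/8$. For such a matching, take an injection $\iota$ with error below $1/8$. Call an orthant \emph{spoiled} if $\hat z\ne\iota(z)$ on at least half of its mass. There are fewer than $K/2$ spoiled orthants. List the matched edges that touch them. Two of the remaining vertices are matched exactly when $\hat z$ has the same majority value on both, so the list determines the matching. The list is a set of at most $K/2$ monochromatic edges. By the bound $\sum_{i\le t}\binom ni\le(en/t)^t$, there are at most $(16ek/C)^{K/2}$ lists. Hence
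\[
\P\{\dist(\hat z,z)<1/8\}\le\frac14+C^{2K}\Big(\frac{16ek}C\Big)^{K/2}\Big(\frac ek\Big)^KC^{-K}
=\frac14+\Big(\frac{16e^3C}k\Big)^{K/2}.
\]
The hypothesis gives $16e^3C/k<0.81$ and $K\ge2^{400}$, so this is at most $1/2$.

\paragraph{Part 2.}
Cut $\R$ into $K/2$ intervals of equal mass, called blocks. Split each block at $1/3$ or $2/3$ of its mass, according to independent fair coins. The resulting $K$ intervals are $2$-balanced. They are the pieces of a convex piecewise linear function, so they are the classes of a linear classifier.

If both classes in a block have the same label, the coin of that block is still fair given the function $y$. Draw $u$ from the first third of the block and $v$ from the middle third. The coin decides whether $z(u)=z(v)$. So with probability $1/2$, exactly one of the equalities $z(u)=z(v)$ and $\hat z(u)=\hat z(v)$ holds. In that case $u$ or $v$ is misclassified, whatever the injection $\iota$. Such a block therefore contributes at least $1/6$ of its mass to $\E\dist(\hat z,z)$.

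Under the independent uniform merge, each block is of this kind with probability $1/C$. Under the merge that labels each class by its block, every block is. \qed

\section{Proof of Theorem~\ref{thm:black}}\label{app:black}

We use the notation of Appendix~\ref{app:main} with $\mu=\gamma$ and $\kappa=1$. Set
\[
\Lambda=\frac L\delta,\qquad\sigma^2=\frac{\tau^2}{16\Lambda^2\ln K},\qquad T=\Big\lceil\frac{4\ln K}{\sigma^2}\Big\rceil=O\Big(\frac{\ln^4K}{\delta^2\tau^2}\Big).
\]
Then $\rho^{2T}\le K^{-4}$. Since $C\le K$, condition \eqref{eq:cond} with small $c_0$ forces $K\ge4$ and $\delta\tau^2\ge1/K$. In particular, $1/\delta$, $1/\tau$ and $T$ are polynomial in $K$.

Call a class \emph{good} if it is $\tau$-thick and $L_a\le\Lambda$. The other classes have total mass at most $2\delta$. For a good class, $\|\nabla\ell_{ab}\|\le1/\tau$ for all $b\ne a$.

An \emph{ideal step} from $x\in A_a$ draws $u\sim Q_x$ and then $x'\sim Q_u(\cdot\mid A_a)$. If $x\sim\gamma$, then $u\sim\gamma$ and the law of $x$ given $u$ is $Q_u$. So the ideal step preserves $\gamma_a=\gamma(\cdot\mid A_a)$. Write $q_a(u)=Q_u(A_a)$. We use one further cited result.

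\begin{lemma}[Proposition 1.6 in \citealp{dkp}]\label{lem:robust}
Take $n$ independent samples from a law on $\R^d$ with covariance at most $2I$, and let an adversary replace a fraction $\alpha$ of them. If $\alpha+\ln(1/\delta)/n$ is below a universal constant, a polynomial-time algorithm estimates the mean with error $O\big(\sqrt\alpha+\sqrt{(d+\ln(1/\delta))/n}\big)$ with probability at least $1-\delta$.
\end{lemma}

\subsection{The Ideal Walk}

The next contraction bound is known \citep{chen,ko}. We include a proof for convenience.

\begin{lemma}\label{lem:gap}
The transition operator $\mathcal P$ of the ideal step has norm at most $\rho^2$ on the mean-zero functions in $L^2(\gamma_a)$.
\end{lemma}
\begin{proof}
Let $x\sim\gamma_a$ and $u\sim Q_x$. For bounded $g$, put $\bar g(u)=\E[g(x)\mid u]$. Differentiating gives $\nabla\bar g=(\rho/\sigma^2)\Cov(g(x),x\mid u)$. Lemma~\ref{lem:bl} gives $\Cov(x\mid u)\preceq\sigma^2I$, so $\|\nabla\bar g\|^2\le(\rho^2/\sigma^2)\Var(g\mid u)$. The law of $u$ has the log-concave density $q_a/p_a$ with respect to $\gamma$. A second use of Lemma~\ref{lem:bl} gives
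\[
\Var\bar g\le\frac{\rho^2}{\sigma^2}\,\E\Var(g\mid u)=\frac{\rho^2}{\sigma^2}(\Var g-\Var\bar g).
\]
Thus $\Var\bar g\le\rho^2\Var g$, and this extends to $L^2(\gamma_a)$ by density. The operator $\mathcal P$ is the map $g\mapsto\bar g$ followed by its adjoint.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $X_T$ be the endpoint of the ideal walk from $x\sim\gamma$, and let $Z=X_T-\rho^{2T}x$. With probability at least $1-\delta$ over $x$,
\[
\|\E[Z\mid x]-m_{z(x)}\|\le\tau/8\qquad\text{and}\qquad\Cov(Z\mid x)\preceq2I.
\]
\end{lemma}
\begin{proof}
Condition on $z=a$, and let $\Pi$ be the orthogonal projection onto the span of the vectors $\nabla\ell_{ab}$. Its rank is less than $K$. Membership in $A_a$ depends only on $\Pi x$, so the two components of the walk evolve independently. Given $x$, the vector $(I-\Pi)Z$ is a centered Gaussian with covariance at most $I$. Also $(I-\Pi)m_a=0$. It remains to treat $\Pi Z$.

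The covariance $\Sigma_a$ of $\gamma_a$ is at most $I$. Lemma~\ref{lem:gap}, applied to each coordinate, gives $\E\|\E[\Pi X_T\mid x]-m_a\|^2\le K\rho^{4T}$. By Lemma~\ref{lem:halo}, $\E\|\Pi x\|^2\le K+2\ln(1/p_a)$, and the average of this over $a$ is at most $3K$. So, without the conditioning,
\[
\E\|\E[Z\mid x]-m_{z(x)}\|^2\le8K\rho^{4T}\le8K^{-7}.
\]

Next let $G(x)=\Pi(x-m_a)(x-m_a)^\top\Pi$. Then $\Cov(\Pi Z\mid x)\preceq(\mathcal P^TG)(x)$, where $\mathcal P^T$ is the $T$-th power of $\mathcal P$. Under $\gamma_a$, the function $\|G\|_F=\|\Pi(x-m_a)\|^2$ has mean at most $K$ and, by Lemma~\ref{lem:bl}, variance at most $4K$. Lemma~\ref{lem:gap}, applied to each entry, gives
\[
\E\|\mathcal P^TG-\Pi\Sigma_a\Pi\|_F^2\le5K^2\rho^{4T}\le5K^{-6}.
\]
By Markov's inequality, the two claims fail with total probability at most $512K^{-7}/\tau^2+5K^{-6}$. This is at most $\delta$, because $K\ge4$ and $\delta\tau^2\ge1/K$.
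\end{proof}

\subsection{Comparing the Two Walks}

\begin{lemma}\label{lem:couple}
Let $t(x)$ be the total variation distance between an actual step and an ideal step from $x$. For $x\sim\gamma$,
\[
\E\big[t(x)\one\{z(x)\text{ is good}\}\big]\le8(\eps+1/C).
\]
\end{lemma}
\begin{proof}
Let both steps use the same $u$, and recall that $x\sim Q_u$ given $u$. We pass from the ideal step to the actual one in three stages.

\emph{From fine to coarse labels.} Replace $Q_u(\cdot\mid z=z(x))$ by $Q_u(\cdot\mid y=y(x))$. Let $r_a(u)$ be the sum of $q_b(u)$ over $b\ne a$ with $\pi(b)=\pi(a)$. Given $u$, class $a$ contributes $q_ar_a/(q_a+r_a)\le\min(q_a,r_a)$ to the expected distance. Since $\E_\pi r_a\le1/C$, the average over $\pi$ is at most $\min(q_a,1/C)$.

For a good class, let $U_a=\{u:\ell_{ab}(\rho u)>-1/(2\Lambda)\text{ for all }b\ne a\}$. Under $x'\sim Q_u$, the variable $\ell_{ab}(x')-\ell_{ab}(\rho u)$ is a centered Gaussian with variance at most $\sigma^2/\tau^2$. Each of its two tails beyond $1/(2\Lambda)$ has probability at most
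\[
\exp\Big(-\frac{\tau^2}{8\Lambda^2\sigma^2}\Big)=K^{-2}.
\]
So $q_a(u)\le K^{-2}$ for $u\notin U_a$. For $u\in U_a$, we get $Q_u(H_a)\ge1-1/K\ge1/2$, since $1/\Lambda\le1/L_a$. Hence $\gamma(U_a)\le2\gamma(H_a)\le2e\,p_a$. The total cost of this stage is at most
\[
\sum_{a\text{ good}}\Big(\frac{\gamma(U_a)}C+K^{-2}\Big)\le\frac{2e+1}C.
\]

\emph{From coarse to predicted labels.} Replace $Q_u(\cdot\mid y=y(x))$ by $Q_u(\cdot\mid f=f(x))$. The points with $f(x)\ne y(x)$ contribute at most $Q_u\{f\ne y\}$. For a label $c$, let $F=f^{-1}(c)$ and $Y=y^{-1}(c)$. The points of $F\cap Y$ contribute
\[
Q_u(F\cap Y)\Big(1-\frac{Q_u(F\cap Y)}{\max(Q_u(F),Q_u(Y))}\Big)\le Q_u(F\triangle Y).
\]
These bounds sum over $c$ to $2Q_u\{f\ne y\}$. After averaging, this stage costs at most $3\eps$.

\emph{Limiting the proposals.} Given $u$, let $v_c=Q_u\{f=c\}$. All $C^2$ proposals fail with probability $\sum_cv_c(1-v_c)^{C^2}\le1/C$. Otherwise the accepted proposal has law $Q_u(\cdot\mid f=f(x))$.

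The three costs sum to at most $3\eps+(2e+2)/C$.
\end{proof}

\subsection{Recovering the Classes}

Let $t_T(x)$ be the total variation distance between the endpoints of the two walks from $x$. Coupling them step by step shows that $t_T(x)$ is at most the expected sum of $t$ along the first $T$ positions of the ideal walk. That walk preserves each $\gamma_a$, so Lemma~\ref{lem:couple} gives
\[
\E\big[t_T(x)\one\{z(x)\text{ is good}\}\big]\le8T(\eps+1/C)=O(c_0\,\delta\tau^2).
\]
Let $\alpha=c_1\tau^2$ for a small universal constant $c_1$. If $c_0$ is small enough in terms of $c_1$, then with probability at least $1-\delta$, the class is not good or $t_T(x)\le\alpha$.

Suppose $t_T(x)\le\alpha$ and $x$ satisfies the conclusion of Lemma~\ref{lem:moments}. Run $O((d+\ln(2/\delta))/\tau^2)$ walks from $x$, with a large enough implied constant. They can be coupled with independent ideal walks so that, with probability at least $1-\delta/2$, at most a fraction $2\alpha$ of the endpoints differ. For small $c_1$, Lemma~\ref{lem:robust} then estimates $\E[Z\mid x]$ within $\tau/8$, except with probability $\delta/2$.

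Call $x$ \emph{accurate} if its class is good and $\|\Phi(x)-m_{z(x)}\|\le\tau/4$. We have shown that $x$ is inaccurate with probability at most $2\delta+\delta+\delta+\delta=5\delta$. This proves the first claim.

The clustering step is a version of the pivot method of \citet{ailon}, with $n=\lceil K/\delta\rceil$ pivots. Condition on $\pi$, $f$ and the seed of $\Phi$, and let $\delta_0$ be the mass of the inaccurate points. For a good class $a$, let $O_a$ be the closed ball of radius $3\tau/4$ about $m_a$. These balls are disjoint because $O_a\subset A_a$. Let $g_a$ be the mass of the accurate points of class $a$, and let $b_a$ be the mass of the inaccurate points that $\Phi$ maps into $O_a$. Then $\sum_ab_a\le\delta_0$.

Call $a$ \emph{clean} if some pivot is mapped into $O_a$ and the first such pivot is accurate. That pivot then belongs to class $a$. Every accurate point of class $a$ has its feature within $\tau/2$ of that pivot's feature, and farther than $\tau/2$ from the features of all earlier pivots. So these points all receive the same label, and different clean classes receive different labels. A class with $g_a>0$ fails to be clean with probability at most $b_a/(g_a+b_a)+(1-g_a)^n$. The expected value of $\dist(\hat z,z)$ over the pivots is therefore at most
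\[
\delta_0+\sum_{a:g_a>0}g_a\Big(\frac{b_a}{g_a+b_a}+(1-g_a)^n\Big)\le2\delta_0+\frac Kn.
\]
Since $\E\delta_0\le5\delta$, we obtain $\E\dist(\hat z,z)\le11\delta$. The numbers of pivots, walks, steps and proposals are all polynomial in $d$ and $K$. \qed

\subsection{Proof of Lemma~\ref{lem:thick}}

Let $t=1/\sqrt{2\ln(K/\delta)}\le1$. By Lemma~\ref{lem:halo}, $\|m_a\|\le1/t$. Jensen's inequality gives
\[
\gamma(A_a+tw_a)=\int_{A_a}e^{-t\langle w_a,x\rangle-t^2/2}\,d\gamma\ge e^{-3/2}p_a.
\]
Translation by $tw_a$ increases the signed distance to the hyperplane between classes $a$ and $b$ by
\[
t\,\frac{\langle w_a-w_b,w_a\rangle}{\|w_a-w_b\|}=\frac t2\|w_a-w_b\|\ge\frac{t\theta}2.
\]
So $A_a+tw_a\subset A_a$, and at least a fraction $e^{-3/2}$ of the class lies at distance at least $t\theta/2$ from this hyperplane. The signed distance is affine and positive on $A_a$. Its value at $m_a$ is therefore at least $e^{-3/2}t\theta/2\ge t\theta/10$, for every $b\ne a$. \qed

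\end{document}
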